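\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{The Thin-Band Anderson Model inside its Band\\ and beyond Perturbation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an electron in three dimensions, scattered by Gaussian white noise
of strength $\lambda$. Its propagator is $\eta(p)/(p^2-z)$, where $\eta$ is a
smooth radial cutoff, with monotone slopes, to a band of width $r$. Magnen,
Poirot and Rivasseau proved existence and fast decay of the averaged Green's
function on the real axis when the energy is outside the band and
$\lambda^2/r$ is small. We prove these properties for energies inside the band,
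in the region where $\eta=1$, and for $\lambda^2/r\le g_0$ with $g_0$
arbitrarily large. The width $r$ must be small depending on $g_0$, and the
infinite volume limit is taken first. In the same range we show that the
averaged Green's function and the density of states are given, on the real axis
and up to an error $O(r^{1-\delta})$, by the self-consistent equation of free
random matrices. The proof combines an approximate complex dilation with an
exponential weight attached to the quanta of the random field.
\end{abstract}

\section{Introduction and Caveats}

Magnen, Poirot and Rivasseau [MPR1] observed that a random potential restricted
to a shell of momenta of width $r$ resembles a large random matrix. In three
dimensions the entries of this matrix are tied together by geometrical
constraints. The natural coupling constant of the model is $g=\lambda^2/r$.
Theorem I of [MPR1] states that the averaged Green's function exists on the real
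axis, decays faster than any power, and is asymptotic to its perturbation
series. It assumes that the energy lies outside the band and that $g$ is small.
Energies inside the band are left there as the first open problem of the
subject.

We prove the three conclusions inside the band, and for $g$ of any fixed size.
When $g$ is not small the disorder mixes the whole band, and no finite order of
perturbation theory gives the leading behavior. We show that the sum of all the
rainbow graphs gives it. The constraints are therefore invisible at leading
order, even without an imaginary part in the energy.

The reader should keep three points in mind.

(i) We use the propagator $\eta/(p^2-z)$, as in equation (8) of [MPR1], where
the problem inside the band is formulated. Equation (1) of that paper gives
instead $\eta/(p^2-\eta z)$. At a real energy below the band the two forms differ
only by a change of the cutoff function. Inside the band the second form has an
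additional pole, created by the inner slope of the cutoff, and we do not treat
it.

(ii) The volume goes to infinity before the imaginary part of the energy goes to
zero. This is the usual order, but [MPR1] use the opposite one.

(iii) We need a thin band, exact white noise, and an energy on the plateau of
the cutoff. The energies treated in [MPR1] are not treated again.

\section{The Anderson Model at Weak Disorder}

Localization at large disorder or at extreme energies has long been understood
[FS], [AM]. In two dimensions Poirot constructed the averaged Green's function
for a single momentum slice [P1], and then with a cutoff which keeps the
potential away from $|p^2-E|\lesssim\lambda^2|\log\lambda|^2$ [P2]. Ward
identities intended for smaller scales were derived in [MPR2].

Inside the spectrum, quantum diffusion was obtained beyond the time
$\lambda^{-2}$ in [ESY], and the resolvent was controlled for
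$\im z\ge\lambda^{2+\kappa}$ in [BDH]. For lattice models in dimension $d\ge3$,
recent preprints establish absolutely continuous spectrum [O], and local laws and
delocalization in finite volume [YY]. These works concern a disorder which is
weak compared with the width of the band. They do not address the fast spatial
decay of the average of $G$ at $\im z=0$.

On the side of matrix models, the discretized ensembles suggested by [MPR1] were
studied in [BMR] and [SS]. The latter paper proves a global semicircle law for
them. The results closest in form to ours are [CFGK], on Wegner's orbital model,
and [DPS], on random band matrices. They hold on the real axis, and rest on
integral representations for matrices with independent entries.

Several of our tools are borrowed. Duerinckx and Shirley [DS] study stationary
random Schr\"odinger operators on the probability space, by Mourre estimates for
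truncated operators, and obtain exponential decay of the averaged wave function
on the kinetic time scale. The Schur complement with respect to the average is
used as in homogenization [B]. Complex dilations go back to [AC], their
replacement by Taylor polynomials to [JMP], and exponential weights to [CT].
Gaussian integration by parts is the standard route to self-consistent equations
[KKP], [BDH], and Lemma 5 below is a version of the crossing estimate of [BBH].
The steps specific to this paper are the deformation of a non-analytic cutoff
(Lemma 1) and the weight built from the quanta of the field (Lemmas 3 and 4).

\section{Notations and Results}

\subsection{Definitions}

Fix a profile $\chi_*\in C_0^\infty(\R)$, supported in $[-L,L]$. We assume that
it equals 1 on a neighborhood of $[-1,1]$, is nondecreasing on $(-\infty,0]$ and
is nonincreasing on $[0,\infty)$. Put $\eta_*=\chi_*^2$. The {\it plateau} is the
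interval where $\eta_*=1$. We use throughout the scaled variables
\begin{equation}
p^2=1+rv,\qquad z=E+i\varepsilon=1+rw,\qquad \lambda^2=gr ,
\end{equation}
with $p\in\R^3$ and $\lambda$ real. The cutoffs are $\chi(p)=\chi_*(v)$ and
$\eta=\chi^2$, and the {\it band} is the shell $|v|\le L$. Functions of $p$ act as
Fourier multipliers, and $\check f(x)=(2\pi)^{-3}\int e^{ipx}f(p)\,dp$. Let
\[
{\cal D}=\{w:\ |\re w|\le1,\ 0<\im w\le1\}.
\]

Let $V$ be real Gaussian white noise on $\R^3$, and let $\av{\cdot}$ denote the
average. Put $u_x=\check\chi(\cdot-x)$ and $e_x=|u_x\rangle\langle u_x|$. For a
box $\Lambda$, the operator $T_\Lambda=\chi1_\Lambda V\chi=\int_\Lambda
V(x)e_x\,dx$ is almost surely Hilbert--Schmidt. We define
\begin{equation}
R_\Lambda=(p^2+\lambda T_\Lambda-z)^{-1},\qquad G_\Lambda=\chi R_\Lambda\chi .
\end{equation}
The expansion of $G_\Lambda$ in $\lambda$ is the usual one, with vertex
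$-\lambda V$ and propagator $\eta/(p^2-z)$. For $\varepsilon\ne0$ the limit
$\av G=\lim_{\Lambda\to\R^3}\av{G_\Lambda}$ exists and is a convolution (Section
3.5). We want to study its kernel on the real axis:
\[
\av{G_\pm}(x)=\lim_{\varepsilon\to\pm0}\av G(x).
\]
As in [MPR1], the density of states is $\nu(E)=\pi^{-1}\im\av{G_+}(0)$.

\subsection{Expected Results}

If $\chi V\chi$ behaved like a free random matrix, only the rainbow graphs would
contribute. Their sum, as $r\to0$, is governed by the equation
\begin{equation}\label{sc}
\sigma=\frac1{4\pi^2}\int\frac{\eta_*(v)\,dv}{v-w-g\eta_*(v)\sigma},
\qquad\im\sigma>0 .
\end{equation}
This is equation (8) of [MPR1], with the real part and the cutoff of the
self-energy retained. Lemma 6 shows that it has a unique solution $\sigma(w,g)$
for $w\in{\cal D}$, which extends to $w\in[-1,1]$ with positive imaginary part.
For $\lambda\neq0$ the expected Green's function is then
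\begin{equation}
G_{\rm rb}(x)=\int\frac{dp}{(2\pi)^3}\,
\frac{e^{ipx}\,\eta(p)}{p^2-E-\lambda^2\eta(p)\sigma}.
\end{equation}

\subsection{The Result}

\stmt{Theorem I}{\it Fix $\chi_*$ and any $g_0\ge1$. There is $r_0>0$ such that
the following holds for $r\le r_0$, $\lambda^2\le g_0r$ and $|E-1|\le r$.

\smallskip\noindent
(a) The limits $\av{G_\pm}(x)$ exist, locally uniformly in $x$. They are
$C^\infty$ in $(E,\lambda)$, and their Taylor series at $\lambda=0$ is the
perturbative expansion.

\smallskip\noindent
(b) For $\lambda\ne0$ and every integer $m\ge0$,
\begin{equation}
|\av{G_\pm}(x)|\le\frac{K_m}{(1+|x|)(1+\lambda^2|x|)^m}.
\end{equation}

\noindent
(c) For $\lambda\ne0$, every $m\ge0$ and every $\delta>0$,
\begin{equation}
|\av{G_+}(x)-G_{\rm rb}(x)|\le
\frac{K_{m,\delta}\,r^{1-\delta}}{(1+|x|)(1+\lambda^2|x|)^m},
\qquad
\Big|\nu(E)-\frac{\im\sigma}{\pi}\Big|\le K_\delta\,r^{1-\delta}.
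\end{equation}
The constants depend only on $\chi_*$, $g_0$ and their indices.}

\medskip
By a change of units and of profile, the theorem covers any compact part of the
interior of the plateau.

The proof shows that on the plateau the Fourier transform of $\av{G_+}$ is
$(p^2-E-\lambda^2S)^{-1}$, with $S$ smooth. The width $\Delta=\lambda^2\im S$ is
\begin{equation}
\Delta=\lambda^2\big(\im\sigma+O(r^{1-\delta})\big).
\end{equation}
At $g=0$ one has $\im\sigma=1/4\pi$, which is the golden rule. For large $g$,
$\im\sigma$ is of order $g^{-1/2}$, as at the center of a semicircle (see the
remark after Lemma 6). The theorem describes the crossover between these two
regimes.

\subsection{What remains}

Our argument uses the fact that $\eta/(p^2-E)$ decreases with $p^2$ on each side
of its pole. This fails for energies outside the band, where the case of large
$g$ remains to be treated. It also uses the scale covariance of white noise,
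which has no counterpart on a lattice. We prove nothing about $\av{G_+G_-}$.

\subsection{The self-energy}

By the Wiener--It\^o decomposition, $L^2$ of the probability space is the
symmetric Fock space $\cal F$ over $L^2(\R^3)$, and $V(x)=a^*(x)+a(x)$. We call
its particles {\it quanta}, and write $\cal N$ for their number. On
$L^2(\R^3)\otimes{\cal F}$ the symbols $V,a^*,a$ stand for these fields at the
position of the electron. The average is the projection $\Pi$ on the vacuum. Let
$Q=1-\Pi$.

Let $\varphi,\varphi'$ be bounded functions of $p$ with compact support. On the
sector with $n$ quanta, $\varphi a^*\varphi'$ is $\sqrt{n+1}$ times the
symmetrization of the map
\begin{equation}\label{crea}
\psi(x)\longmapsto\check\varphi(x-y)\,(\varphi'\psi)(y),
\end{equation}
where $y$ is the position of the new quantum. Its norm is thus at most
\begin{equation}\label{field}
\sqrt{n+1}\,\|\check\varphi\|_2\,\|\varphi'\|_\infty .
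\end{equation}
In particular the blocks of $T=\chi V\chi$ are $O(\sqrt{r(n+1)})$.

The operator $H=p^2+\lambda T$ is essentially self-adjoint on the vectors of the
domain of $p^2$ with finitely many quanta. Indeed $H^*\psi=\pm i\psi$ implies
$\sum_{k\le n}\|\psi_k\|^2\le C\sqrt{n+1}\,\|\psi_n\|\|\psi_{n+1}\|$, and the
lower limit of the right side is zero. The same holds for $QHQ$. On this core
$T_\Lambda\to T$, so $R_\Lambda\to(H-z)^{-1}$ strongly. The Schur complement
formula gives
\begin{equation}\label{schur}
\lim_\Lambda\av{R_\Lambda}=\frac1{p^2-z-\lambda^2S},\qquad
S=\Pi T\,(QHQ-z)^{-1}\,T\Pi .
\end{equation}
The operator $S$ commutes with Euclidean motions, so it is a radial function of
$p$. It vanishes outside the band. For $w\in{\cal D}$ we have $\im S\ge0$ and
$|S|\le C/\im w$.

\section{Phase Space Analysis}

The aim of Sections 4 and 5 is to show that $S$ stays smooth as $\im w\to0$. We
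dilate momentum space by a small complex angle $\theta$, about a point at
distance $\beta$ inside the unit sphere. This damps the electron and leaves the
interaction self-adjoint. Undoing the dilation at a distance $t$ costs about
$e^{\beta\theta t}$. We shall pay for this by showing that the dilated
self-energy decays at the rate $\frac32\beta\theta$.

In these two sections $\cal F$ is truncated to ${\cal N}\le n_0$, so that $T$ is
bounded. The truncation is removed at the end. We assume $w\in{\cal D}$ and
$g\le g_0$. The number $\beta\in(0,\frac1{10}]$ will be fixed in Lemma 4, in
terms of $\chi_*$ and $g_0$, and we assume
\begin{equation}\label{r1}
r\le r_1=\beta/(20L).
\end{equation}
We also choose an integer $M\ge6$ and an angle $\theta=r\tau$, with
$0<\tau\le\tau_M$ and $\tau_M$ small enough. The constants $c$, $C$, $\tau_M$ may
depend on $\chi_*$, $g_0$, $\beta$ and their indices. They never depend on
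$r,\lambda,w,\theta$ or $n_0$. A function $f(p)$ is a {\it symbol of size $A$} if
$|(r\partial_p)^\alpha f|\le C_{\alpha,M}A$ for all $\alpha$.

\subsection{Deformation of the cutoff}

Write $p=(p_1,p_\perp)$, $\gamma=1-\beta$ and $q=p_1-\gamma$. We use the
anisotropic dilations
\[
\Phi_s(p)=(\gamma+e^{-s}q,\ e^{-s/2}p_\perp),\qquad
X=q\,\partial_{p_1}+\tfrac12\,p_\perp\cdot\nabla_{p_\perp}.
\]
Thus $\det\Phi_s=e^{-2s}$ and $\partial_s(f\circ\Phi_s)|_{s=0}=-Xf$. On the band,
\begin{equation}\label{out}
Xp^2=p^2-\gamma^2+q^2>0 .
\end{equation}
The kinetic term has the entire continuation
\begin{equation}\label{D}
D_\zeta=e^\zeta\big((\Phi_\zeta p)^2-z\big)
=e^{-\zeta}q^2+2\gamma q+p_\perp^2+e^\zeta(\gamma^2-z).
\end{equation}
The cutoff has none. As a substitute for $\chi\circ\Phi_{i\theta}$ we take
$\mu\chi$, where
\begin{equation}
\mu=1+\frac1{\chi+\tau^M}\sum_{j=1}^M\frac{(-i\theta)^j}{j!}X^j\chi .
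\end{equation}

\stmt{Lemma 1}{\it The function $\mu-1$ is a symbol of size $\tau^{3/4}$,
supported in the band, and
\begin{equation}\label{dbar}
|(\partial_\theta+iX)(\mu\chi)|\le C_M\,r^{-1}\tau^{M-1}.
\end{equation}
The function $U=D_{i\theta}(\mu^{-2}-1)$ is a symbol of size $r\tau^{3/4}$, and
$\im U\le C_M\theta\tau^{1/2}$.}

\stmt{Proof} For $v\ge0$ the supremum of $\chi_*$ on $[v,\infty)$ is $\chi_*(v)$.
The Landau--Kolmogorov inequality on this half line gives
$|\chi_*^{(j)}(v)|\le C_n\chi_*(v)^{1-j/n}$ for $n>j$. The same argument applies
for $v\le0$. Taking $n\ge j M/\delta$, we get for every $\delta\in(0,1)$
\[
|(r\partial_p)^\alpha\chi|\le C_{\alpha,M,\delta}\,\tau^{-\delta}(\chi+\tau^M).
\]
By Leibniz's rule the $j$-th term of $\mu-1$ is a symbol of size $\tau^{j-1/4}$,
and so is its image under $\tau\partial_\tau$. Next,
\[
\mu\chi=\sum_{j=0}^M\frac{(-i\theta)^j}{j!}X^j\chi-\tau^M(\mu-1).
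\]
Under $\partial_\theta+iX$ the sum telescopes to $i(-i\theta)^MX^{M+1}\chi/M!$,
which is $O(r^{-1}\tau^M)$. The last term gives $O(r^{-1}\tau^{M-1/4})$. This
proves (\ref{dbar}).

On the band $D_{i\theta}=p^2-z+O(\theta)$ obeys the bounds of a symbol of size
$r$, which gives the size of $U$. Moreover
$\mu^{-2}-1=2i\theta X\chi/(\chi+\tau^M)+O(\tau^{3/2})$. Hence
\[
\im U=2\theta\,\frac{(v-\re w)\,\chi_*'(v)\,Xp^2}{\chi+\tau^M}
+O(\theta\tau^{1/2}).
\]
The first term is nonpositive, by (\ref{out}) and because $\re w$ lies on the
plateau. \eop

\subsection{The dilated self-energy}

Whenever the inverse exists on the range of $Q$, put
\[
S[D,\varphi]=\Pi\,\varphi V\varphi\,
\big(Q(D+\lambda\varphi V\varphi)Q\big)^{-1}\varphi V\varphi\,\Pi .
\]
We define $S_\theta=e^{-i\theta}S[D_{i\theta},\mu\chi]$. To see that this makes
sense, write
\begin{equation}\label{fact}
D_{i\theta}+\lambda\mu T\mu=\mu\,(D_{i\theta}+U+\lambda T)\,\mu .
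\end{equation}
By (\ref{D}) and Lemma 1,
\[
\im(D_{i\theta}+U)\le-(E-\gamma^2)\sin\theta+C_M\theta\tau^{1/2}\le-\beta\theta .
\]
Since $T$ is bounded and self-adjoint, the inverse in $S_\theta$ exists and has
norm at most $C/\theta$. We call it $R_\theta$.

The symbol $D_{i\theta}$ is elliptic. Therefore $S[D,\varphi]$ is holomorphic near
$(D_{i\theta},\mu\chi)$, if $D$ is normed by $\sup|D|/(1+p^2)$ and $\varphi$ by
the norm of $L^2\cap L^\infty$. The same is true at $\theta=0$, because $\im z>0$.
Translating $D$ and $\varphi$ in $p$ translates $S[D,\varphi]$, so $S_\theta$ is a
smooth function of $p$. For $\alpha=(j,l)$ write
$\partial^\alpha=\partial_w^j(\sqrt r\,\partial_\lambda)^l$. At fixed $r$, $z$
and $n_0$ we have $\partial^\alpha S_\theta\to\partial^\alpha S$ uniformly in $p$
as $\theta\to0$.

\stmt{Lemma 2}{\it For every $\alpha$,
\begin{equation}\label{L2}
|\partial^\alpha S_\theta|\le C_{\alpha,M}\,\tau^{-3-2|\alpha|},\qquad
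|(\partial_\theta+iX)\partial^\alpha S_\theta|\le
C_{\alpha,M}\,r^{-1}\tau^{M-6-2|\alpha|}.
\end{equation}}

\stmt{Proof} For real $s$, the substitution $f\mapsto f\circ\Phi_s$ in
multipliers is implemented by a linear change of the variable $x$ and a plane
wave. Apply the same change of variables to the quanta. The resulting unitary
preserves $\cal N$ and multiplies $V$ by $(\det\Phi_s)^{1/2}=e^{-s}$. Thus
\[
S[D,\varphi]\circ\Phi_s=e^{-s}S[e^sD\circ\Phi_s,\ \varphi\circ\Phi_s].
\]
With $\zeta=s+i\theta$ this reads
$S_\theta\circ\Phi_s=e^{-\zeta}S[D_\zeta,(\mu\chi)\circ\Phi_s]$. Apply
$\partial_\theta-i\partial_s$ at $s=0$. This operator annihilates holomorphic
functions of $\zeta$, so
\begin{equation}\label{var}
(\partial_\theta+iX)S_\theta=e^{-i\theta}\frac d{dh}\,
S\big[D_{i\theta},\ \mu\chi+h(\partial_\theta+iX)(\mu\chi)\big]\Big|_{h=0}.
\end{equation}

Both $\partial^\alpha S_\theta$ and $\partial^\alpha$ of (\ref{var}) are finite
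sums, with bounded coefficients, of products $\Pi F_1\cdots F_k\Pi$. Each $F_i$ is
either $rR_\theta$, or $r^{-1/2}\varphi V\varphi'$ with $\varphi,\varphi'$
supported in the band. In the first case $k\le3+2|\alpha|$ and all the cutoffs are
$\mu\chi$. In the second case $k\le5+2|\alpha|$ and exactly one cutoff is the
function in (\ref{dbar}). It is enough to bound such a product by
$C_{k}\tau^{-k}$ when all its cutoffs are bounded by 2.

Let ${\cal M}={\cal N}+N_*$ with $N_*\ge1$, and let $0\le s\le k$. By
(\ref{field}),
\[
|\lambda|\,\|{\cal M}^sT{\cal M}^{-s}-T\|\le
C_k\,r\sup_n\frac{\sqrt{n+1}}{n+N_*}\le\frac{C_k\,r}{\sqrt{N_*}} .
\]
For $N_*=C_k'\tau^{-2}$ this is at most $\beta\theta/2$. Then (\ref{fact}) gives
$\|{\cal M}^s\,rR_\theta\,{\cal M}^{-s}\|\le C/\tau$. For a factor $F$ of the
second kind, (\ref{field}) gives $\|{\cal M}^sF{\cal M}^{-s-1/2}\|\le C_k$. Since
${\cal M}^{1/2}\Pi=N_*^{1/2}\Pi$, each such factor also costs $C_k/\tau$. \eop

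\subsection{Slabs and the center of the cloud of quanta}

A weight which depends only on the electron has a commutator with $T$ that grows
with the number of quanta. We use instead a smoothed midpoint of the cloud formed
by the electron and the quanta.

Cut space into the slabs $I_j=\{j\le rx_1<j+1\}$, $j\in\mathbb Z$. The Fock space
is the orthogonal sum of the subspaces with given numbers ${\bf n}=(n_j)$ of
quanta in the slabs. With $\xi=rx_1$ and $[t]_+=\max(t,0)$, define
\begin{align}
f_\pm(t)&=\min\Big\{1,\ \sum_j n_j\big(1+[\pm(t-j)]_+\big)^{-2}\Big\},\\
Z(\xi,{\bf n})&=\xi+\frac12\int_\xi^\infty f_+(t)\,dt
-\frac12\int_{-\infty}^\xi f_-(t)\,dt .
\end{align}
On the vacuum $Z=\xi$. In general $\partial_\xi Z=1-(f_++f_-)/2$. If some
$n_j\ge1$, then $f_+=1$ to the left of $j$ and $f_-=1$ to the right of $j$. Hence
\begin{equation}\label{half}
0\le\partial_\xi Z\le\tfrac12\qquad\mbox{if }{\bf n}\ne0 .
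\end{equation}
Our weight is the bounded multiplication operator
\begin{equation}
W=\min\Big\{\tfrac32\beta\,r^{-1}\sin\theta\,[Z]_+,\ \ M\log(1/\tau)\Big\}.
\end{equation}
If two values of $Z$ differ by at most $d$, the corresponding values of $W$
satisfy
\begin{equation}\label{osc}
e^{2|W_1-W_2|}-1\le12\beta\tau d+\tau^2d^{2M+2}.
\end{equation}
For $d\le1/\tau$ this follows from the slope of $W$, and for $d>1/\tau$ from
$0\le W\le M\log(1/\tau)$.

\stmt{Lemma 3}{\it If $f$ is a symbol of size $A$, then
$\|e^Wfe^{-W}-f\|\le C_MA\tau$. If $\varphi$ is the product of $\chi$ and the
indicator of a set of values of $p_\perp$, then
\begin{equation}\label{L3}
\|e^W\varphi V\varphi\,e^{-W}-\varphi V\varphi\|\le
|{\rm supp}\,\varphi|^{1/2}\,(C_*\beta\tau+C_M\tau^2),
\end{equation}
where $C_*$ depends only on $\chi_*$.}

\stmt{Proof} On operators from $L^2(I_{j+l})$ to $L^2(I_j)$, commutation with
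$rx_1$ acts as $-l$ plus a map of norm at most 1. For $|l|\ge2$ we can invert it
$m$ times. Therefore, for all $l$,
\begin{equation}\label{off}
\|1_{I_j}f\,1_{I_{j+l}}\|\le C_m(1+|l|)^{-m}
\max_{i\le m}\|(r\partial_{p_1})^if\|_\infty .
\end{equation}
Suppose that $W$ stays within $\epsilon$ of a constant on the initial space and on
the range of an operator $F$. Then
\begin{equation}\label{conj}
\|e^WFe^{-W}-F\|\le(e^{2\epsilon}-1)\|F\| .
\end{equation}
For fixed $l$, the blocks of $f$ with different $(j,{\bf n})$ have orthogonal
initial spaces and orthogonal ranges. Since $Z$ is 1-Lipschitz in $\xi$, the first
claim follows from (\ref{osc}), (\ref{off}) and (\ref{conj}) by summing over $l$.

For the second claim, decompose $\varphi a^*\varphi$ into the blocks
\[
F=1_{I_{j+k}}\,\varphi\,1_{I_j}a^*\,\varphi\,1_{I_{j+l}},
\]
restricted to a given $\bf n$. Such a block changes $\bf n$ into ${\bf n}'$, which
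has one more quantum in $I_j$. Put $\ell=1+|k|+|l|$. The block acts only on the
factor of $\cal F$ built over $L^2(I_j)$, so its Bose factor is $\sqrt{n_j+1}$.
By Plancherel's formula,
$\|(1+r|x_1|)^m\check\varphi\|_2\le C_m|{\rm supp}\,\varphi|^{1/2}$. With
(\ref{crea}) and (\ref{off}) this gives
\begin{equation}\label{block}
\|F\|\le C_m\,|{\rm supp}\,\varphi|^{1/2}\sqrt{n_j+1}\ \ell^{-m},
\end{equation}
with $C_m$ depending only on $m$ and $\chi_*$.

We claim that on the initial space and on the range of $F$,
\begin{equation}\label{jump}
|Z-Z(j,{\bf n})|\le5\ell^2/\sqrt{n_j+1}.
\end{equation}
For both $\bf n$ and ${\bf n}'$ we have $f_+=f_-=1$ on $|t-j|\le\sqrt{n_j}-1$, so
$Z$ is constant in $\xi$ there. Moving $\xi$ to $j$ thus leaves $Z$ unchanged if
$\ell\le\sqrt{n_j}-1$. Otherwise $\sqrt{n_j+1}\le3\ell$, and the change is at most
$\ell\le3\ell^2/\sqrt{n_j+1}$. Now take $\xi=j$ and pass from $\bf n$ to
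${\bf n}'$. The integrands in $Z$ change by at most $(1+|t-j|)^{-2}$, and only
where $1+|t-j|\ge\sqrt{n_j}$. So $Z$ changes by at most $1/\max(1,\sqrt{n_j})$.
This proves (\ref{jump}).

The square root in (\ref{jump}) cancels the one in (\ref{block}). By (\ref{osc})
and (\ref{conj}), using $m=5$ for the first term and $m=4M+7$ for the second,
\[
\|e^WFe^{-W}-F\|\le|{\rm supp}\,\varphi|^{1/2}
(60\,C_5\,\beta\tau+C_M\tau^2)\,\ell^{-3}.
\]
For fixed $(k,l)$ the blocks are again mutually orthogonal, and
$\sum_{k,l}\ell^{-3}<\infty$. The same bound holds with $-W$ in place of $W$.
Taking adjoints gives the bound for $\varphi a\varphi$. \eop

\section{Regularity of the Self-Energy}

The central estimate of the paper is the following.

\stmt{Theorem II}{\it Fix $\chi_*$ and $g_0\ge1$. There is $r_1>0$ such that for
$r\le r_1$, $\lambda^2\le g_0r$ and $w\in{\cal D}$,
\begin{equation}
|\partial_v^i\,\partial_w^j\,(\sqrt r\,\partial_\lambda)^l\,S|\le C_{i,j,l}
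\qquad\mbox{for all }i,j,l\ge0 .
\end{equation}
In particular $S$ extends smoothly to $w\in[-1,1]$.}

\medskip
We first prove the decay of the dilated self-energy. For large $g_0$ the error
term of Lemma 3 is larger than the minimal damping $\beta\theta$. However the
damping is minimal only on a small cap of the sphere, and scattering within that
cap is weak.

\stmt{Lemma 4}{\it One can choose $\beta$, depending only on $\chi_*$ and $g_0$,
so that for every $M$ and $\tau\le\tau_M$,
\[
\|e^{W_0}S_\theta\,e^{-W_0}\|\le C_M/\tau .
\]
Here $W_0(x_1)=\min\{\frac32\beta\sin\theta\,[x_1]_+,\,M\log(1/\tau)\}$ is the
value of $W$ on the vacuum.}

\stmt{Proof} Let $\Xi$ be a fixed smooth function of $v$ with values in $[0,1]$,
equal to 0 for $|v|\le L$ and to 1 for $|v|\ge2L$. Put
\[
K=Q\,(D_{i\theta}+U-i\theta\Xi+\lambda T)\,Q .
\]
Each term commutes with the indicator of the band, whose range contains that of
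$T$. So the term $\Xi$ does not affect the self-energy, and (\ref{fact}) gives
\[
S_\theta=e^{-i\theta}\mu\,\Pi TK^{-1}T\Pi\,\mu .
\]
By Lemma 3, conjugation with $e^W$ leaves $\mu$ bounded, and leaves $T\Pi$ and
$\Pi T$ of order $\sqrt r$. It remains to prove $\|e^WK^{-1}e^{-W}\|\le C/\theta$.
Since $e^{\pm W}$ preserves the Sobolev space $H^1$, this follows from
\begin{equation}\label{coer}
-\im\,(e^W\psi,Ke^{-W}\psi)\ge\tfrac1{10}\beta\theta\,\|\psi\|^2
\end{equation}
for $\psi=Q\psi$ in $H^1$, where the left side is a quadratic form. We estimate the
terms of $K$ in turn.

\smallskip
{\it The kinetic term.} Write $\partial_{x_1}W=\omega\sin\theta$. By (\ref{half}),
$0\le\omega\le\frac34\beta$ on the range of $Q$. Conjugation replaces $q$ by
$q+i\omega\sin\theta$, so the form of $q^2$ becomes
\[
\|q\psi\|^2-\sin^2\theta\,\|\omega\psi\|^2+2i\sin\theta\,\re(q\psi,\omega\psi).
\]
We insert this in (\ref{D}), drop the positive term
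$\varepsilon\cos\theta\,\|\psi\|^2$ and complete the square:
\begin{align*}
-\im\,(e^W\psi,D_{i\theta}e^{-W}\psi)
&\ge\sin\theta\,\Big[\|(q-\omega\cos\theta)\psi\|^2
+\big(\psi,(E-(\gamma+\omega)^2)\psi\big)\Big]\\
&\ge\sin\theta\,\Big[\tfrac12\|q\psi\|^2
+\big(\tfrac12\beta-\tfrac58\beta^2-r\big)\|\psi\|^2\Big]\\
&\ge\tfrac14\theta\,\big(\|q\psi\|^2+\beta\|\psi\|^2\big).
\end{align*}

{\it The multipliers.} By Lemmas 1 and 3, the contribution of $U-i\theta\Xi$ is at
least $\theta(\psi,\Xi\psi)-C_M\theta\tau^{1/2}\|\psi\|^2$.

\smallskip
{\it The interaction.} Since $T$ is self-adjoint, only
$B=\lambda(e^WTe^{-W}-T)$ contributes. Let $Y$ be the indicator of
$|p_\perp|\le\kappa$, with $\kappa\le\frac12$. It commutes with $W$. The supports
of $\chi$ and $Y\chi$ have volumes $O(r)$ and $O(\kappa^2r)$. For $\tau\le\tau_M$
the first term of (\ref{L3}) dominates the second, and so
\[
\|B\|\le A\beta\theta,\qquad\|YBY\|\le A\kappa\beta\theta .
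\]
Here $A\ge1$ depends only on $\chi_*$ and $g_0$, and not on $\kappa$, $\beta$ or
$M$. We now fix
\begin{equation}
\kappa=\frac1{16A},\qquad\beta=\frac{\kappa^6}4 .
\end{equation}
With $\psi'=(1-Y)\psi$ we obtain
\[
|(\psi,B\psi)|\le A\beta\theta\big(\kappa\|\psi\|^2+2\|\psi\|\|\psi'\|\big)
\le\theta\Big(\frac\beta8\|\psi\|^2+\frac{\kappa^4}{64}\|\psi'\|^2\Big).
\]

If $|p_\perp|>\kappa$ and $\Xi<1$, then $p_1^2\le1+2Lr-\kappa^2$, which by
(\ref{r1}) implies $q\le-\kappa^2/4$. Hence
$\frac14q^2+\Xi\ge\frac1{64}\kappa^4(1-Y)$ for all $p$. Adding the three
contributions leaves $\theta(\beta/8-C_M\tau^{1/2})\|\psi\|^2$, which proves
(\ref{coer}). \eop

\stmt{Proof of Theorem II} We restrict $S_\theta$ to the axis $p=(P,0,0)$, on which
$X=(P-\gamma)\partial_P$. There it vanishes unless $||P|-1|\le Lr$. The function
\[
\Sigma(t)=\int_\R e^{itP}S(P)\,dP
\]
is even, so let $t\ge0$. Define
\[
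J(\theta)=e^{-i\theta}\int_\R
\exp\big[it\big(\gamma+e^{-i\theta}(P-\gamma)\big)\big]\,S_\theta(P)\,dP .
\]
Then $J(0)=\Sigma(t)$. An integration by parts shows that $J'(\theta)$ is the same
integral with $S_\theta$ replaced by $(\partial_\theta+iX)S_\theta$.

Put $y=t\sin\theta$. The exponential has modulus $e^{y(P-\gamma)}$. By (\ref{r1})
this is at most $e^{1.1\beta y}$ for $P\le1+2Lr$. Lemma 2 gives, when
$M\ge6+2|\alpha|$,
\begin{equation}\label{back}
|\partial^\alpha\Sigma(t)-\partial^\alpha J(\theta)|\le
C_{\alpha,M}\,r\,e^{1.1\beta y}\,\tau^{M-5-2|\alpha|}.
\end{equation}
We use this inequality with two choices of $\theta$.

First take $M=6+2|\alpha|$ and $\tau=\min\{\tau_M,1/(rt)\}$, so that $y\le1$. The
first bound in (\ref{L2}) gives
\begin{equation}\label{poly}
|\partial^\alpha\Sigma(t)|\le C_\alpha\,r\,(1+rt)^{3+2|\alpha|}.
\end{equation}

Next take $\alpha=0$ and any $M$. Let $b(P)$ be a real symbol of size 1, equal to
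1 for $||P|-1|\le Lr$ and to 0 for $||P|-1|\ge2Lr$. Let $h_1,h_2$ be the functions
of $x_1$ whose Fourier transforms are $e^{-iPt\cos\theta}e^{y(P-\gamma)}b$ and
$b$. Then $|J(\theta)|=2\pi|(h_1,S_\theta h_2)|$, where $S_\theta$ is taken at
$p_\perp=0$. Integrating by parts, and using $(1+ry)^m\le C_me^{0.1\beta y}$, we
get
\[
|h_1(x_1)|\le\frac{C_m\,r\,e^{1.2\beta y}}{(1+r|x_1-t\cos\theta|)^m},\qquad
|h_2(x_1)|\le\frac{C_m\,r}{(1+r|x_1|)^m}.
\]
By (\ref{osc}), with $m$ large depending on $M$,
\[
\|e^{-W_0}h_1\|\le C_M\sqrt r\,e^{1.2\beta y-W_0(t\cos\theta)},\qquad
\|e^{W_0}h_2\|\le C_M\sqrt r .
\]
The bound of Lemma 4 holds at almost every fixed $p_\perp$, and
$(h_1,S_\theta h_2)$ is continuous in $p_\perp$. Therefore
\begin{equation}\label{Jb}
|J(\theta)|\le C_M\,r\,\tau^{-1}e^{1.2\beta y-W_0(t\cos\theta)} .
\end{equation}

When $rt$ is large enough, depending on $M$, the equation
$\frac32\beta y=M\log(1/\tau)$ has a solution
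$\tau\le(rt)^{-1/2}\le\tau_M$. For this solution $e^{1.2\beta y}=\tau^{-0.8M}$
and $e^{-W_0(t\cos\theta)}=\tau^{M\cos\theta}\le\tau^{0.9M}$. By (\ref{back}) and
(\ref{Jb}),
\[
|\Sigma(t)|\le C_M\,r\,\big(\tau^{0.1M-1}+\tau^{0.2M-5}\big).
\]
Since $M$ is arbitrary, and (\ref{poly}) covers bounded $rt$, we have
$|\Sigma(t)|\le C_m\,r(1+rt)^{-m}$ for every $m$.

The variables $(\re w,\im w,\lambda/\sqrt r)$ range over a fixed box, on which
$\|f\|_{C^j}\le C_j\|f\|_{C^0}^{1/2}\|f\|_{C^{2j}}^{1/2}$. Interpolation with
(\ref{poly}) gives
\[
|\partial^\alpha\Sigma(t)|\le C_{\alpha,m}\,r\,(1+r|t|)^{-m}.
\]
By Fourier inversion all the $(r\partial_P)^i\partial^\alpha S$ are bounded. On
the band $\partial_v=(r/2P)\partial_P$, so the theorem holds for the truncated
model, uniformly in $n_0$.

As $n_0\to\infty$ the truncations of $QHQ$ converge on a core. Hence the truncated
self-energies converge strongly to $S$, and the bounds pass to the limit by the
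Arzel\`a--Ascoli theorem. \eop

\section{Size of the Crossing Term}

We now identify the self-energy. The Fock space is no longer truncated. We keep
the assumptions of Theorem II, and in this section $y$ denotes $\im w$.

\stmt{Theorem III}{\it For every $i\ge0$ and $\delta>0$, and for $w$ in the
closure of $\cal D$,
\begin{equation}
|\partial_v^i(S-\eta_*\sigma)|\le C_{i,\delta}\,r^{1-\delta}.
\end{equation}}

The exponent cannot exceed 1. Already at $\lambda=0$ one has
$\im(S-\sigma)=(\sqrt E-1)/4\pi$ on the plateau and the real axis.

We begin away from the real axis. Let $\rho=\av G(0)$, so that $\im\rho\ge0$ and
$|\rho|\le C/y$. For $\im s\ge0$ put
\[
\Gamma_s(v)=\frac{\eta_*(v)}{v-w-g\eta_*(v)s},\qquad
F(s)=\frac1{4\pi^2}\int\Gamma_s\,dv .
\]

\stmt{Lemma 5}{\it For $w\in{\cal D}$ we have
$|S-\eta\rho|+|\rho-F(\rho)|\le C\,r\,y^{-5}$.}

\stmt{Proof} By continuity we may assume $\lambda\ne0$. We work in a box
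$\Lambda$, omit it from $R$ and $G$, and integrate over $x,x'\in\Lambda$. We have
$\delta R/\delta V(x)=-\lambda Re_xR$ and $e_xRe_x=G(x,x)e_x$. Gaussian
integration by parts gives
\begin{equation}\label{ibp}
(p^2-z)\av R=1+\lambda^2\int\av{G(x,x)}\,e_x\,dx\ \av R+{\cal E},
\end{equation}
where ${\cal E}=\lambda^2\int e_x\,{\rm Cov}(G(x,x),R)\,dx$.

Let $R^t,G^t$ correspond to the potential $tV+\sqrt{1-t^2}\,V'$, with $V'$ an
independent copy of $V$. The Gaussian covariance formula expresses a covariance as
the integral over $t\in[0,1]$ of the averaged product of the two gradients, one
taken at this potential and the other at $V$. Since $G^t(x,x')=G^t(x',x)$, it gives
\[
{\cal E}=\lambda^4\int_0^1\av{\chi1_\Lambda{\cal K}_t1_\Lambda\chi R}\,dt,\qquad
{\cal K}_t(x,x')=G^t(x,x')^2\,G(x,x').
\]
Define ${\cal J}f=\int_{\R^3} f(x)\,u_x\otimes u_x\otimes u_x\,dx$. Then
${\cal K}_t={\cal J}^*(R^t\otimes R^t\otimes R){\cal J}$. The operator
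${\cal J}^*{\cal J}$ has kernel $\check\eta(x-x')^3$, so
$\|{\cal J}\|^2\le\|\eta*\eta*\eta\|_\infty$.

If $p$ and $p-k$ both lie in the band, the component of $p$ along $k$ is confined
to an interval of length $Cr/|k|$. Every plane section of the band has area at
most $Cr$. Hence $\eta*\eta(k)\le Cr^2/|k|$. By Newton's theorem
$\int\eta(p)|k-p|^{-1}dp\le Cr$. Thus $\|{\cal J}\|^2\le Cr^3$, and
\[
\|{\cal E}\|\le C\lambda^4r^3(ry)^{-4}=Cg^2r\,y^{-4}.
\]

As $\Lambda\to\R^3$, $\av{G(x,x)}$ converges boundedly to $\rho$, and $\av R$
converges strongly. By (\ref{schur}) and (\ref{ibp}),
\[
p^2-z-\lambda^2\eta\rho=(1+{\cal E}(p))\,(p^2-z-\lambda^2S),\qquad
|{\cal E}(p)|\le Cg^2r\,y^{-4}.
\]
This says that $g(S-\eta\rho)={\cal E}\cdot(v-w-gS)$, and the last factor is
$O(1/y)$ on the band. It also gives
\[
\rho=\frac1{4\pi^2}\int\Gamma_\rho\,(1+{\cal E})\sqrt{1+rv}\,dv .
\]
Since $|\Gamma_\rho|\le1/y$, both bounds follow. \eop

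\stmt{Lemma 6}{\it For $w\in{\cal D}$ and $0\le g\le g_0$, equation (\ref{sc}) has a
unique solution $\sigma$. It is holomorphic in $w$, and
$|\rho-\sigma|\le Cr\,y^{-9}$. Moreover $\im\sigma\ge c$,
$|\partial_w^j\sigma|\le C_j$ for all $j\ge0$, and
\begin{equation}\label{den}
|v-w-g\eta_*(v)\sigma|\ge c\,(|v-w|+g).
\end{equation}}

\stmt{Proof} Put
\[
a(s)=\frac1{4\pi^2}\int\frac{\eta_*\,dv}{|v-w-g\eta_*s|^2},\qquad
b(s)=\frac g{4\pi^2}\int|\Gamma_s|^2dv .
\]
Then $\im F(s)=y\,a(s)+b(s)\im s$ and
$|F(s)-F(s')|\le\sqrt{b(s)b(s')}\,|s-s'|$.

Let $s,s'$ lie in the closed upper half plane, have modulus at most $C/y$, and
solve $s=F(s)$ up to an error $\epsilon$. Then $a\ge cy^2$ at both points. If
$\epsilon\le cy^3/2$, we get $(1-b(s))\im s\ge cy^3/2$. Hence $b\le1-c'y^4$ at both
points, and
\[
|s-s'|\le C\epsilon\,y^{-4}.
\]
For larger $\epsilon$ this inequality is trivial. It proves uniqueness. With Lemma 5
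it also shows that $\rho$ converges as $r\to0$ at fixed $g$, locally uniformly in
$w$ and at the stated rate. The limit is a solution $\sigma$, with $b(\sigma)\le1$.
By the Schwarz inequality, $g|\sigma|^2\le C$.

Suppose first that $g\le g_1$, with $g_1$ small. Then $|g\sigma|\le C\sqrt g$ is
small. Move the part of the contour which lies on the plateau into the lower half
plane. This shows that the right side of (\ref{sc}) is a holomorphic function of
$(w,g\sigma)$ near $\overline{\cal D}\times\{0\}$. Its imaginary part on that set is
a Poisson integral of $\eta_*$, and is bounded below. So $\sigma$ is bounded,
$\im\sigma\ge c$ and $|F'(\sigma)|\le\frac12$. Implicit differentiation bounds the
derivatives.

Suppose next that $g_1\le g\le g_0$, so that $|\sigma|\le C$. The Lipschitz function
$v-\re w-g\eta_*(v)\re\sigma$ has a zero $v_0$. Either $v_0$ is on the plateau, or
$|v_0-\re w|\ge c$. In both cases $\eta_*(v_0)\ge c$. On an interval of fixed length
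around $v_0$ we therefore have
\[
\im\Gamma_\sigma\ge\frac{c\,y'}{(v-v_0)^2+y'^2},\qquad
y'=y+g\im\sigma\in(0,C].
\]
Integration gives $\im\sigma\ge c$.

In both cases the left side of (\ref{den}) is at least $cg\eta_*$. By the triangle
inequality it is then also at least $c|v-w|$. Off the plateau $|v-w|\ge c$, and
(\ref{den}) follows.

Finally, for $g\ge g_1$, (\ref{den}) bounds all the derivatives of $F$ in $(s,w)$ at
$s=\sigma$. Also
\[
\re(1-F'(\sigma))\ge b(\sigma)-\re F'(\sigma)
=\frac g{2\pi^2}\int(\im\Gamma_\sigma)^2dv\ge c\,(\im\sigma)^2 .
\]
Implicit differentiation completes the proof. \eop

{\it Remark.} Let $g\to\infty$ at fixed $w\in[-1,1]$. Since $b(\sigma)\le1$, the
functions $\sqrt g\,\Gamma_\sigma$ are bounded in $L^2$. If $s$ is a limit point of
$\sqrt g\,\sigma$, they tend pointwise to $-1/s$ on $\{\eta_*>0\}$ along a
subsequence. Hence $s\ne0$ and $4\pi^2s^2=-|\{\eta_*>0\}|$. This is Wigner's
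equation at the center of the semicircle.

\stmt{Proof of Theorem III} Let $h=S-\eta_*\sigma$. By Lemmas 5 and 6,
$|h|\le Cr\,y^{-9}$. By Theorem II and Lemma 6, all the derivatives of $h$ in
$(v,w)$ are bounded. For $y\le\frac12$ and $\epsilon=r^{\delta/9}/(2n)$, the $n$-th
finite difference in $w$ gives
\[
|h(w)|\le\sum_{j=1}^n\binom nj|h(w+ij\epsilon)|+C_n\epsilon^n
\le C_n\big(r^{1-\delta}+r^{n\delta/9}\big).
\]
Taking $n\ge9/\delta$ proves the bound on $h$. Interpolation with derivatives of high
order gives the bounds on its derivatives in $v$. \eop

\stmt{Proof of Theorem I} Since $\av{G_-}$ is the complex conjugate of $\av{G_+}$,
we consider only $\av{G_+}$. By (\ref{schur}) the Fourier transform of $\av G$ is
$\eta_*/(rf)$, where $f=v-w-gS$. By (\ref{den}) and Theorem III with
$\delta=\frac12$, we can choose $r_0\le r_1$ so that for $r\le r_0$
\begin{equation}\label{f}
|f|\ge c\,(|v-w|+g).
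\end{equation}

{\it (a)} Fix $r$. Then $\av G(x)=\int\phi_x(v)f^{-1}dv$, with $\phi_x$ in
$C_0^\infty$ and smooth in $x$. Every derivative in $(w,\lambda)$ is a sum of
integrals $\int\phi f^{-j}dv$, in which $\phi$ and its derivatives are bounded by
Theorem II. If $g$ is bounded below, (\ref{f}) bounds these integrals. If $g$ is
small, then $\re\partial_vf\ge\frac12$, while $\im f<0$ for $w\in{\cal D}$.
Integrating by parts $j$ times, we reach a bounded integral
$\int\tilde\phi\log f\,dv$. So all the derivatives are bounded as
$\varepsilon\to0$, and the limit exists and is smooth. For $\varepsilon>0$, the
iterated resolvent identity shows that the Taylor coefficients at $\lambda=0$ are
those of perturbation theory. They converge to the Taylor coefficients of the
limit.

\smallskip
{\it (b), (c)} Now $w$ is real and $g>0$. For a radial function $\Psi$,
\[
\check\Psi(x)=\frac1{2\pi^2|x|}\int_0^\infty P\sin(P|x|)\,\Psi(P)\,dP .
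\]
For $|x|\le1$ we write $\sin(P|x|)/|x|=\int_0^1P\cos(sP|x|)\,ds$. It is therefore
enough to estimate $I(t)=\int_0^\infty e^{itP}P^j\,\Psi\,dP$ for $j=1,2$ and real $t$.

For $G_{\rm rb}$, put $k=(E+\lambda^2\sigma)^{1/2}$, so that $\im k\ge c\lambda^2$.
Then
\[
\Psi=\frac1{P-k}\cdot\Big[\frac{\eta_*}{P+k}\
\frac{v-w-g\sigma}{v-w-g\eta_*\sigma}\Big].
\]
The last ratio equals 1 on the plateau, and its denominator is bounded below off
the plateau. The bracket is thus a symbol of size 1, supported in an interval of
length $Cr$. The Fourier transform of its product with $P^j$ is at most
$C_mr(1+r|t|)^{-m-2}$. That of $1/(P-k)$ is at most $2\pi e^{-c\lambda^2|t|}$.
Since $\lambda^2\le g_0r$, convolution gives
$|I(t)|\le C_m(1+\lambda^2|t|)^{-m}$.

For $\av{G_+}-G_{\rm rb}$ we have
\[
\Psi=\frac{g\,\eta_*\,h}{r\,f\,(v-w-g\eta_*\sigma)} .
\]
By Theorem III, (\ref{den}) and (\ref{f}), the $m$-th derivative of $r\Psi$ in $v$
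is at most $C_{m,\delta}\,r^{1-\delta}g\,(|v-w|+g)^{-m-2}$. Its integral in $v$ is
at most $C_{m,\delta}\,r^{1-\delta}g^{-m}$, for every $m\ge0$. Integration by parts
gives $|I(t)|\le C_{m,\delta}\,r^{1-\delta}(1+gr|t|)^{-m}$. This proves the first
bound in (c), and with it (b).

It remains to compute the density of states. We have
$G_{\rm rb}(0)=(4\pi^2)^{-1}\int\Gamma_\sigma\sqrt{1+rv}\,dv$. Here
$\sqrt{1+rv}=\sqrt E+O(r|v-w|)$, and $|\Gamma_\sigma|\le C/|v-w|$ by (\ref{den}).
Hence $G_{\rm rb}(0)=\sigma+O(r)$, which gives the second bound in (c). \eop

\medskip
\noindent{\bf References}
\medskip

[AC] J. Aguilar and J.-M. Combes, A class of analytic perturbations for one-body
Schr\"odinger Hamiltonians, Commun. Math. Phys. 22, 269 (1971).

[AM] M. Aizenman and S. Molchanov, Localization at large disorder and at extreme
energies: an elementary derivation, Commun. Math. Phys. 157, 245 (1993).

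[B] J. Bourgain, On a homogenization problem, J. Stat. Phys. 172, 314 (2018).

[BBH] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration
inequalities and free probability, arXiv:2108.06312.

[BDH] A. Black, R. Drogin and F. Hern\'andez, Self-consistent equations and quantum
diffusion for the Anderson model, arXiv:2506.06468.

[BMR] J. Bellissard, J. Magnen and V. Rivasseau, Supersymmetric analysis of a
simplified two dimensional Anderson model at small disorder, cond-mat/0210524.

[CFGK] F. Constantinescu, G. Felder, K. Gawedzki and A. Kupiainen, Analyticity of
density of states in a gauge-invariant model for disordered electronic systems,
J. Stat. Phys. 48, 365 (1987).

[CT] J.-M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for
multiparticle Schr\"odinger operators, Commun. Math. Phys. 34, 251 (1973).

[DPS] M. Disertori, H. Pinson and T. Spencer, Density of states for random band
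matrices, Commun. Math. Phys. 232, 83 (2002).

[DS] M. Duerinckx and C. Shirley, A new spectral analysis of stationary random
Schr\"odinger operators, arXiv:2004.12025.

[ESY] L. Erd\H os, M. Salmhofer and H.-T. Yau, Quantum diffusion of the random
Schr\"odinger evolution in the scaling limit, Acta Math. 200, 211 (2008).

[FS] J. Fr\"ohlich and T. Spencer, Absence of diffusion in the Anderson tight binding
model for large disorder or low energy, Commun. Math. Phys. 88, 151 (1983).

[JMP] A. Jensen, E. Mourre and P. Perry, Multiple commutator estimates and resolvent
smoothness in quantum scattering theory, Ann. Inst. H. Poincar\'e Phys. Th\'eor. 41,
207 (1984).

[KKP] A. Khorunzhy, B. Khoruzhenko and L. Pastur, Asymptotic properties of large
random matrices with independent entries, J. Math. Phys. 37, 5033 (1996).

[MPR1] J. Magnen, G. Poirot and V. Rivasseau, The Anderson model as a matrix model,
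cond-mat/9611236.

[MPR2] J. Magnen, G. Poirot and V. Rivasseau, Ward type identities for the 2d
Anderson model at weak disorder, cond-mat/9801217.

[O] OpenAI, Absolutely continuous spectrum for weak-disorder Anderson models in
dimensions at least three, preprint (2026), github.com/openai/math.

[P1] G. Poirot, A single slice 2d Anderson model at weak disorder, cond-mat/9605140.

[P2] G. Poirot, Mean Green's function of the Anderson model at weak disorder with an
infra-red cut-off, cond-mat/9702111.

[SS] J. H. Schenker and H. Schulz-Baldes, Semicircle law and freeness for random
matrices with symmetries or correlations, math-ph/0505003.

[YY] F. Yang and J. Yin, Delocalization and bulk universality for finite-volume
Anderson models at weak disorder, arXiv:2612.36895.

\end{document}
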